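\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ez}{\mathcal{E}_{\mathbf z}}
\newcommand{\fr}{f_\rho^V}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Learning Rates for Iterative Regularization\\ with Convex Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the early stopped subgradient method in a reproducing kernel Hilbert space, for convex and possibly nonsmooth losses. The rates proved for its last iterate by Lin, Rosasco and Zhou are slower than those known for Tikhonov regularization. We determine the exact worst-case exponent under growth, variance, approximation and capacity conditions. The unmodified last iterate is minimax optimal among estimators with values in the space, up to constants for losses of subquadratic growth and up to logarithms otherwise. For Lipschitz losses it attains the Tikhonov exponent in one regime. In the other regime a smaller, capacity dependent exponent appears, which no such estimator can beat. Clipping the iterate gives the minimax rate among all estimators, and this can exceed the Tikhonov exponent. The main tool is a one-sided comparison of population and empirical moments of nonnegative losses.
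\end{abstract}

\section{Introduction}

An iterative solver applied to the empirical risk produces a path of estimators, and the time at which it is stopped controls both cost and accuracy. For the square loss this form of regularization is well understood through spectral calculus \cite{YRC,LRRC}. For general convex losses, Lin, Rosasco and Zhou \cite{LRZ} proved finite sample bounds for the last iterate of the subgradient method in a reproducing kernel Hilbert space (RKHS). Their exponent is smaller than the one known for Tikhonov regularization \cite[Chapter 7]{SC}. They suggested that the gap comes from the analysis and left the matter open.

Much has been learned since. Smooth losses are treated in \cite{WYW,SMR,PZTT}. Lei, Hu and Tang \cite{LHT} obtained capacity dependent rates for multi-pass stochastic gradient descent from refined bounds on the norms of the iterates. Hu and Lei \cite{HL}, in the work closest to ours, showed that clipping the last iterate improves the bounds and links them to those of Tikhonov regularization. Sch\"olpple, Liu and Steinwart \cite{SLS} extended oracle inequalities for penalized estimators to a class of methods containing gradient descent with a smooth loss. The Tikhonov bounds of \cite{SC} also concern a clipped estimator. Clipping matters when the target lies outside the RKHS. Good estimators then have large norm, and may incur large losses on inputs that the sample has missed. To our knowledge, the cost of these inputs has not been determined for general convex losses, for either form of regularization.

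This paper determines that cost. We prove a bound for the unmodified last iterate, and a matching lower bound for every estimator with values in the RKHS. For losses of subquadratic growth the exponent contains a new capacity term. The question in \cite{LRZ} therefore has two answers: in one regime the gap disappears, and in the other a part of it is unavoidable. We also improve the exponent of \cite{LRZ} under exactly the conditions stated there, for all values of the parameters. Finally, we show that the clipped iterate is optimal among all estimators. The main new step is a margin bound that uses the capacity and the boundedness of the kernel simultaneously.

Section~\ref{sec:alg} describes the problem and the algorithm. Section~\ref{sec:main} gives the assumptions, the theorems, a comparison with earlier results and the error decomposition. The computational error is estimated in Section~\ref{sec:comp}. Section~\ref{sec:sample} treats the sample error and completes the proofs.

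\section{Learning Algorithm}\label{sec:alg}

We use the setting of \cite{LRZ} and most of its notation.

\subsection{Problem Statement}

The data $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge3$, are independent draws from a Borel probability measure $\rho$ on $X\times Y$. Here $X$ is a separable metric space and $Y\subseteq\mR$. We write $P$ for integration against $\rho$ and $P_m$ for the sample mean. The loss $V:Y\times\mR\to[0,\infty)$ is measurable, and convex in its second argument, with left derivative $V'_-$. The expected and empirical risks are
$$\cE(f)=P\,V(y,f(x)),\qquad \Ez(f)=P_m V(y,f(x)).$$
We assume that $\cE$ has a minimizer $\fr$ among measurable functions, and put
$$g_f(x,y)=V(y,f(x))-V(y,\fr(x)).$$
The quantity to be bounded is the excess risk $Pg_f=\cE(f)-\cE(\fr)\ge0$.

\subsection{Learning via Subgradient Methods with Early Stopping}

Let $K$ be a measurable kernel with separable RKHS $(\HK,\|\cdot\|_K)$. Write $K_x=K(x,\cdot)$ and $B_R=\{f\in\HK:\|f\|_K\le R\}$. Starting from $f_1=0$, the algorithm computes
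\begin{equation}\label{alg}
f_{t+1}=f_t-\frac{\eta_t}{m}\sum_{i=1}^m V'_-(y_i,f_t(x_i))K_{x_i},\qquad \eta_t=\eta_1t^{-\theta},\quad 0<\theta<1,
\end{equation}
and returns $f_T$. An estimator is called \emph{proper} if it takes values in $\HK$, as $f_T$ does. For a level $M>0$, the \emph{clipped} function $\pi f=\max\{-M,\min\{f,M\}\}$ in general lies outside $\HK$.

\section{Main Results with Discussions}\label{sec:main}

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\theta$, $\eta_1$ and the constants and exponents in the assumptions. In particular they do not depend on $m$ or on the confidence level.

\subsection{Assumptions}

\begin{as}\label{as:growth}
The quantities $\kappa=\sup_x\sqrt{K(x,x)}$, $|V|_0=\sup_yV(y,0)$ and $\|\fr\|_\infty$ are finite. For some $q\ge0$ and $c_q>0$,
\begin{equation}\label{growth}
|V'_-(y,a)|\le c_q\,(1+V(y,a))^{q/(q+1)},\qquad y\in Y,\ a\in\mR .
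\end{equation}
\end{as}

For $q=0$ this says that the loss is Lipschitz. In general it says that $(1+V)^{1/(q+1)}$ is Lipschitz in $a$. For bounded $Y$, it covers $|y-a|^{q+1}$, its $\epsilon$-insensitive versions, and $(1-ya)_+^{q+1}$.

The variance condition involves only the loss truncated at a fixed level $L$. Put
\begin{equation}\label{split}
\bar g_f=\min\{V(y,f(x)),L\}-V(y,\fr(x)),\qquad w_f=(V(y,f(x))-L)_+,
\end{equation}
so that $g_f=\bar g_f+w_f$.

\begin{as}\label{as:var}
There are finite constants $M\ge\|\fr\|_\infty$, $L\ge\sup_{y\in Y,|a|\le M}V(y,a)$, $c_\tau>0$ and $\tau\in[0,1]$ such that, with the convention $0^0=1$,
\begin{equation}\label{var}
Pg_{\pi f}\le P\bar g_f\quad\text{and}\quad P\bar g_f^{\,2}\le c_\tau(P\bar g_f)^\tau,\qquad f\in\HK .
\end{equation}
\end{as}

In particular $|\bar g_f|\le L$ and $P\bar g_f\ge0$. The first example shows that the hypotheses behind the Tikhonov rates in \cite[Chapter 7]{SC} imply this assumption.

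\begin{ex}\label{ex:clip}
Suppose that the loss can be clipped at $M$, that is, $V(y,\pi a)\le V(y,a)$ for all $y,a$. This holds for the hinge loss and, with bounded $Y$, for the pinball, power and $\epsilon$-insensitive losses. Suppose also that $Pg_{\pi f}^2\le c'(Pg_{\pi f})^\tau$, which is automatic for $\tau=0$. Then $\bar g_f=g_{\pi f}+d$ with $0\le d\le L$, and $Pd\le P\bar g_f\le L$. Hence
$$P\bar g_f^{\,2}\le2c'(Pg_{\pi f})^\tau+2L\,Pd\le(2c'+2L^{2-\tau})(P\bar g_f)^\tau,$$
and \eqref{var} holds.
\end{ex}

\begin{ex}\label{ex:log}
The logistic and exponential losses on $Y=\{\pm1\}$ cannot be clipped, but they satisfy \eqref{var} with $\tau=1$ whenever $\|\fr\|_\infty\le M$. Indeed, both labels then have conditional probability at least $(1+e^{2M})^{-1}$. Let $L_0=\sup_{y,|a|\le M}V(y,a)$ and $L=2L_0(1+e^{2M})$. At a point $x$ with $\max_yV(y,f(x))>L$ we have $\mE[\bar g_f|x]\ge L_0\ge\mE[g_{\pi f}|x]$ and $\bar g_f^{\,2}\le L^2$. At any other point $\bar g_f=g_f$, and $f(x)$ lies in a fixed compact interval on which the loss is Lipschitz and strongly convex. There $\mE[g_f^2|x]\le C|f(x)-\fr(x)|^2\le C\,\mE[g_f|x]$. Also $\mE[g_{\pi f}|x]\le\mE[g_f|x]$, since the conditional risk is convex with a minimizer in $[-M,M]$.
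\end{ex}

The remaining two assumptions are those of \cite{LRZ}.

\begin{as}\label{as:approx}
Let $f_\lambda$ minimize $\cE(f)+\lambda\|f\|_K^2$ over $\HK$. For some $\beta\in(0,1]$ and $c_\beta>0$,
$$\mathcal D(\lambda):=Pg_{f_\lambda}+\lambda\|f_\lambda\|_K^2\le c_\beta\lambda^\beta,\qquad\lambda>0 .$$
\end{as}

\begin{as}\label{as:cap}
Let $\mathcal N(\mathcal G,\epsilon,d_{2,\mathbf z})$ be the $\epsilon$-covering number of $\mathcal G$ for $d_{2,\mathbf z}(f,g)=(P_m(f-g)^2)^{1/2}$. For some $\zeta\in(0,2)$ and $c_\zeta>0$, and for every sample size,
$$\mE_{\mathbf z}\log\mathcal N(B_1,\epsilon,d_{2,\mathbf z})\le c_\zeta\,\epsilon^{-\zeta},\qquad\epsilon>0 .$$
\end{as}

We abbreviate
$$p=\zeta/2,\qquad\omega=2-\tau+\tau p,$$
and note that $\omega\ge2-\tau$ and $\omega\ge1+p>\zeta$.

\subsection{Finite Sample Bounds for General Convex Loss Functions}

Two exponents govern the problem:
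\begin{equation}\label{exponents}
\alpha_*=\frac{2\beta}{2\beta\omega+(1-\beta)\zeta},\qquad
\alpha_\circ=\frac{2\beta\,\bigl(1-(1-q)_+\,\zeta/4\bigr)}{2\beta+(1-\beta)(q+1)} .
\end{equation}
Define
$$r_m=\begin{cases}\max\{m^{-\alpha_*},\ m^{-\alpha_\circ}\},&0\le q<1,\\ \max\{m^{-\alpha_*},\ (m/\log^2m)^{-\alpha_\circ}\},&q\ge1 .\end{cases}$$
The step sizes are required to satisfy
\begin{equation}\label{step}
\frac{\beta}{1+\beta}<\theta<1,\qquad 0<\eta_1\le\frac1{8c_\theta c_q^2\kappa^2(2+|V|_0)^2},\qquad\text{where}\quad c_\theta=\sup_{T\ge1}\ T^\theta\sum_{t=1}^T\frac{t^{-2\theta}}{T-t+1}.
\end{equation}
We have $1\le c_\theta<\infty$ by \eqref{sum} below. For a Lipschitz loss the upper bound on $\eta_1$ can be dropped. Our main theorem is the following.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:growth}--\ref{as:cap} and \eqref{step} hold, and let $T=\lceil r_m^{-1/(\beta(1-\theta))}\rceil$. For every $0<\delta<1$, with probability at least $1-\delta$,
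$$\cE(f_T)-\cE(\fr)\le C\,r_m\Bigl(\log\frac2\delta\Bigr)^{q+2}.$$
\end{thm}

Thus the exponent is $\min\{\alpha_*,\alpha_\circ\}$. A logarithm of $m$ affects the rate only when $q\ge1$ and $\alpha_\circ\le\alpha_*$. Every $\theta>1/2$ is admissible, whatever the values of $q$ and $\beta$.

\begin{corollary}\label{cor:lip}
For a Lipschitz loss, the bound of Theorem~\ref{thm:main} is $Cm^{-\alpha}\log^2(2/\delta)$, where
$$\alpha=\min\Bigl\{\frac{(2-\zeta/2)\beta}{1+\beta},\ \frac{\beta}{(2-\zeta/2-\tau+\tau\zeta/2)\beta+\zeta/2}\Bigr\}.$$
\end{corollary}

In \cite{LRZ} the growth, variance and step size conditions take a different form:
\begin{gather}
|V'_-(y,a)|\le c_q(1+|a|^q),\qquad Pg_f^2\le c_\tau R^{2+q-\tau}(Pg_f)^\tau\quad(R\ge1,\ f\in B_R),\label{old}\\
\frac q{q+1}<\theta<1,\qquad0<\eta_1\le\min\Bigl\{\frac{\sqrt{1-\theta}}{\sqrt2c_q(\kappa+1)^{q+1}},\frac{1-\theta}{4|V|_0}\Bigr\}.\label{oldstep}
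\end{gather}
Put $N=\omega+q(1+p)$. The exponent in the main theorem of that paper can be written as
$$\alpha_{\rm LRZ}=\frac{2\beta_0}{2\beta_0\omega+N},\qquad\beta_0=\beta\min\Bigl\{1,\frac\theta{1-\theta}-q\Bigr\}.$$
It can be improved without changing these conditions.

\begin{thm}\label{thm:old}
Let Assumptions~\ref{as:approx} and \ref{as:cap} hold, together with the finiteness conditions of Assumption~\ref{as:growth}, \eqref{old} and \eqref{oldstep}. Fix $\beta'\in(0,\beta]$ with $\beta'<\frac\theta{1-\theta}-q$, and let
$$\alpha_1=\frac{2\beta'}{2\beta'\omega+(1-\beta')N},\qquad T=\lceil m^{\alpha_1/(\beta'(1-\theta))}\rceil .$$
For every $0<\delta<1$, with probability at least $1-\delta$,
$$\cE(f_T)-\cE(\fr)\le Cm^{-\alpha_1}\Bigl(\log\frac2\delta\Bigr)^{q+2}.$$
\end{thm}

When $\theta>\frac{q+1}{q+2}$ one may take $\beta'=\beta$. In every case $\beta'$ can be taken arbitrarily close to $\beta_0$, so $\alpha_1>\alpha_{\rm LRZ}$ is achieved for all parameters. The power of $\log(2/\delta)$ is $q+2$ here and $1$ in \cite{LRZ}. The new bound is therefore of smaller order as long as $\log(2/\delta)\ll m^{(\alpha_1-\alpha_{\rm LRZ})/(q+1)}$. The inequalities $\zeta\le N$, $\omega\ge1+p$ and $1-p/2\ge1/(1+p)$ show that $\min\{\alpha_*,\alpha_\circ\}\ge\alpha_1$.

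\subsection{Lower Bounds}

Let $X$ be the unit ball of $\ell^2$, $K(x,x')=\langle x,x'\rangle$, $Y=[-1,1]$ and
$$V_q(y,a)=\max\{|y-a|,\ 2^{-q}|y-a|^{q+1}\}.$$
For $q=0$ this is the absolute value loss. For every $q$ it satisfies \eqref{growth} with $c_q=q+1$, can be clipped at $1$, and equals $|y-a|$ when $|a|\le1$. Let $\mathcal P$ be the set of distributions satisfying Assumptions~\ref{as:growth}--\ref{as:cap} with given exponents $\tau,\beta,\zeta$ and with
$$M=1,\quad L=2,\quad c_\tau=48,\quad c_\beta=4,\quad c_\zeta=144/\zeta .$$

\begin{thm}\label{thm:lower}
Let $q\ge0$, $\tau\in[0,1]$, $\beta\in(0,1]$, $\zeta\in(0,2)$ and $m\ge3$.
\begin{enumerate}
\item[(a)] Every estimator $\hat f$ satisfies $\ \sup_{\rho\in\mathcal P}\mE_{\mathbf z}[\cE(\hat f)-\cE(\fr)]\ge m^{-\alpha_*}/16$.
\item[(b)] Every proper estimator $\hat f$ satisfies $\ \sup_{\rho\in\mathcal P}\mE_{\mathbf z}[\cE(\hat f)-\cE(\fr)]\ge c\,m^{-\min\{\alpha_*,\alpha_\circ\}}$, where $c>0$ depends only on $q$.
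\end{enumerate}
\end{thm}

Integrating Theorem~\ref{thm:main} over $\delta$ bounds the expected excess risk by $Cr_m$, uniformly on $\mathcal P$. So its exponent cannot be improved for any value of $(q,\tau,\beta,\zeta)$, and for $q<1$ its rate is exact up to a constant. Part (b) covers all step sizes, stopping rules and averaging schemes, as well as Tikhonov regularization. It is a worst-case statement, and particular kernels or losses may allow faster rates.

\subsection{The Clipped Iterate and Classification}

Clipping removes $\alpha_\circ$, and with it the dependence of the exponent on the growth of the loss.

\begin{thm}\label{thm:clip}
Let Assumptions~\ref{as:growth}--\ref{as:cap} and \eqref{step} hold, with \eqref{growth} weakened to
\begin{equation}\label{weakgrowth}
|V'_-(y,a)|\le c_q(1+V(y,a)).
\end{equation}
Put $\gamma=\alpha_*/(\beta(1-\theta))$.
\begin{enumerate}
\item[(a)] If $T=\lceil m^\gamma\rceil$, then $\mE_{\mathbf z}[\cE(\pi f_T)-\cE(\fr)]\le Cm^{-\alpha_*}$.
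\item[(b)] Let $0<\delta<1$, $k=\lceil\log(2/\delta)\rceil\le m/6$ and $n=\lfloor m/(2k)\rfloor$. On each of $k$ disjoint blocks of $n$ points compute $f_1,\dots,f_{\bar T}$, where $\bar T\ge n^\gamma$. Among these $k\bar T$ functions, let $\hat f$ minimize the mean of $\min\{V,L\}$ on the remaining points. With probability at least $1-\delta$,
$$\cE(\pi\hat f)-\cE(\fr)\le C\Bigl(\frac{\log(2/\delta)}m\Bigr)^{\alpha_*}+C\Bigl(\frac{\log\bar T}m\Bigr)^{1/(2-\tau)} .$$
\end{enumerate}
\end{thm}

The exponent $\alpha_*$ is optimal by Theorem~\ref{thm:lower}(a). Condition \eqref{weakgrowth} admits the exponential loss, which \eqref{old} excludes.

For the hinge loss, let $\mathcal R$ be the misclassification risk and $\mathcal R^*$ its minimum. Clipping at $M=1$ preserves signs, and $\mathcal R(\sign f)-\mathcal R^*\le Pg_f$ for every measurable $f$ \cite{Zhang}. The variance bound of Example~\ref{ex:clip} always holds with $\tau=0$. It holds with $\tau=s/(s+1)$ under Tsybakov's condition with exponent $s$ \cite[Chapter 8]{SC}. This gives the following result for the classifier studied in \cite{LRZ}.

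\begin{corollary}
For the hinge loss, let $\tau$ be as above, let Assumptions~\ref{as:approx} and \ref{as:cap} hold, and let $\kappa<\infty$ and $\frac\beta{1+\beta}<\theta<1$. With $T=\lceil m^\gamma\rceil$,
$$\mE_{\mathbf z}\,\mathcal R(\sign f_T)-\mathcal R^*\le Cm^{-\alpha_*}.$$
\end{corollary}

\subsection{Comparison with Other Learning Algorithms}

For Lipschitz losses, the benchmark in \cite{LRZ} is the exponent
$$\alpha'=\min\Bigl\{\frac{2\beta}{1+\beta},\ \alpha_*\Bigr\},$$
which holds with high probability for clipped Tikhonov regularization \cite[Chapter 7]{SC}. There are two cases.
\begin{itemize}
\item If $\alpha_*\le\alpha_\circ$, the unclipped last iterate attains $\alpha'=\alpha_*$. This is always so when $\beta+p\ge1$.
\item If $\alpha_\circ<\alpha_*$, then $\alpha_\circ<\alpha'$, and no proper estimator attains $\alpha'$ in the worst case. For $\tau=1$ this happens exactly when $\beta+p<1$.
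\end{itemize}
Theorem~\ref{thm:clip} goes beyond $\alpha'$ whenever $2\beta/(1+\beta)<\alpha_*$. The table gives the exponents for $q=0$, $\zeta=1/2$ and $\theta>1/2$.
\begin{center}
\begin{tabular}{c|ccc|cc}
&\multicolumn{3}{c|}{unclipped}&\multicolumn{2}{c}{clipped}\\
$(\beta,\tau)$&$\alpha_{\rm LRZ}$&Theorem~\ref{thm:old}&Theorem~\ref{thm:main}&$\alpha'$&Theorem~\ref{thm:clip}\\\hline
$(1,0)$&$1/3$&$1/2$&$1/2$&$1/2$&$1/2$\\
$(1/2,0)$&$1/4$&$1/3$&$4/9$&$4/9$&$4/9$\\
$(1/4,1)$&$4/15$&$8/25$&$7/20$&$2/5$&$1/2$
\end{tabular}
\end{center}

For the square loss ($q=\tau=1$), Theorem~\ref{thm:main} gives $\min\{\beta,\beta/(\beta+p)\}$, the exponent known from spectral methods \cite{LRRC}. The factor $1-(1-q)_+\zeta/4$ in \eqref{exponents} is invisible in that case. Recent analyses of penalized estimators with general losses assume sub-Gaussian features \cite{DDMR} or an embedding of a power space into $L^\infty$ \cite{Kal}. We use neither assumption.

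Several ingredients are known. That an early stopped iterate behaves like a penalized estimator underlies \cite{LHT,HL,PZTT,SLS}. Theorem~\ref{thm:old} rests on this principle and standard concentration, and we include it to allow a comparison under identical conditions. Theorem~\ref{thm:clip} adds two standard devices: controlling the comparator only in expectation, as is done for truncated least squares \cite{GKKW}, and raising the confidence by validation. The principal contributions are Theorems~\ref{thm:main} and \ref{thm:lower}(b).

\subsection{Error Decomposition}

Given a target accuracy $r\in(0,1]$, set
\begin{equation}\label{scales}
\lambda=r^{1/\beta},\qquad R=r^{-(1-\beta)/(2\beta)}\ge1,\qquad T=\lceil\lambda^{-1/(1-\theta)}\rceil .
\end{equation}
Then $\lambda R^2=r$, and Assumption~\ref{as:approx} controls the approximation error:
\begin{equation}\label{A}
Pg_{f_\lambda}\le c_\beta r,\qquad\|f_\lambda\|_K\le\sqrt{c_\beta}\,R .
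\end{equation}
For the computational error we shall prove that, for every sample,
\begin{equation}\label{Cc}
\Ez(f_T)-\Ez(f_\lambda)+c\lambda\|f_T\|_K^2\le Cr .
\end{equation}
For the sample error we shall prove that, for all $b,\ell\ge1$, each of the inequalities
\begin{align}
Pg_f&\le C_0\,P_mg_f+Cb^{q+1}\ell r\qquad\text{for all }f\in B_{bR},\label{S1}\\
P_mg_{f_\lambda}&\le C\ell r\label{S2}
\end{align}
holds with probability at least $1-2e^{-\ell}$. The constant $C_0>0$ may be large. This freedom will allow us to compare the probability that a loss exceeds $2s$ with the frequency with which it exceeds $s$.

\begin{lemma}\label{lem:dec}
If \eqref{A}--\eqref{S2} hold as described, then for each $\ell\ge1$ we have $Pg_{f_T}\le C\ell^{q+2}r$ with probability at least $1-6e^{-\ell}$.
\end{lemma}

\begin{proof}
Use \eqref{S2}, and \eqref{S1} with $b=1+\sqrt{c_\beta}$. Since $Pg_f\ge0$, they give $\Ez(f_\lambda)-\Ez(f)\le C\ell r$ whenever $\|f-f_\lambda\|_K\le R$. Convexity of $\Ez$ on the segment from $f_\lambda$ to $f_T$ then yields
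$$\Ez(f_\lambda)-\Ez(f_T)\le C\ell r\max\{1,\|f_T-f_\lambda\|_K/R\}.$$
With $\xi=\|f_T\|_K/R$, \eqref{Cc} implies $c\,\xi^2\le C\ell(1+\xi)$, so $\xi\le C\ell$. Now apply \eqref{S1} with the deterministic value $b=C\ell$. The claim follows because $P_mg_{f_T}\le P_mg_{f_\lambda}+Cr\le C\ell r$.
\end{proof}

The algorithm enters our proofs only through \eqref{Cc}. The minimizer of $\Ez+\lambda\|\cdot\|_K^2$ satisfies \eqref{Cc} by definition and \eqref{A}, so Theorems~\ref{thm:main} and \ref{thm:clip}(a) hold for Tikhonov regularization too.

\section{Computational Error}\label{sec:comp}

This section proves \eqref{Cc}. Let $G_t=\|f_{t+1}-f_t\|_K/\eta_t$ be the norm of the subgradient in \eqref{alg}. Expanding the square and using convexity gives, for all $f\in\HK$,
\begin{equation}\label{onestep}
\|f_{t+1}-f\|_K^2\le\|f_t-f\|_K^2+\eta_t^2G_t^2+2\eta_t(\Ez(f)-\Ez(f_t)).
\end{equation}
We also use the following bound, obtained by splitting the sum at $T/2$. For $a>0$,
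\begin{equation}\label{sum}
\sum_{t=1}^T\frac{t^{-a}}{T-t+1}\le\frac2T\sum_{t=1}^Tt^{-a}+2^aT^{-a}\log(eT)\le C_a\bigl(T^{-1}+T^{-a}\log(eT)\bigr).
\end{equation}

\subsection{Bounds on Iterates}

The next lemma uses the suffix averaging argument of \cite{SZ,LRZ}. It keeps the distance term, which acts as a penalty.

\begin{lemma}\label{lem:pen}
Let $T\ge1$ and $S_k=\sum_{t=k}^T\eta_t$. For every $f\in\HK$,
$$\Ez(f_T)+\frac{\|f_T\|_K^2}{6S_1}\le\Ez(f)+\frac{\|f\|_K^2}{S_1}+\Delta_T,\qquad\Delta_T=\frac2{\eta_T}\sum_{t=1}^T\frac{\eta_t^2G_t^2}{T-t+1}.$$
\end{lemma}

\begin{proof}
Put $A_k=S_k^{-1}\sum_{t=k}^T\eta_t\Ez(f_t)$ and $W_k=\sum_{t=k}^T\eta_t^2G_t^2$. Summing \eqref{onestep} from $k$ to $T$ gives
\begin{equation}\label{suffix}
2S_k(A_k-\Ez(f))+\|f_{T+1}-f\|_K^2\le\|f_k-f\|_K^2+W_k .
\end{equation}
The choice $f=f_k$ shows that $\Ez(f_k)\ge A_k-W_k/(2S_k)$. For $k<T$ we have $S_{k+1}A_{k+1}=S_kA_k-\eta_k\Ez(f_k)$, and hence
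$$A_{k+1}\le A_k+\frac{W_k}2\Bigl(\frac1{S_{k+1}}-\frac1{S_k}\Bigr).$$
Sum over $k<T$, note that $A_T=\Ez(f_T)$, and bound $A_1$ by \eqref{suffix}. The coefficients of $\eta_t^2G_t^2$ telescope, leaving
$$\Ez(f_T)+\frac{\|f_{T+1}-f\|_K^2}{2S_1}\le\Ez(f)+\frac{\|f\|_K^2}{2S_1}+\frac12\sum_{t=1}^T\frac{\eta_t^2G_t^2}{S_{\min\{t+1,T\}}}.$$
The last term is at most $\Delta_T/2$, because $S_{\min\{t+1,T\}}\ge\eta_T(T-t+1)/2$. To finish, use
$\|f_T\|_K^2\le3(\|f_{T+1}-f\|_K^2+\|f\|_K^2+\eta_T^2G_T^2)$ and $\eta_T^2G_T^2/S_1\le\Delta_T$.
\end{proof}

\begin{lemma}\label{lem:grad}
(a) If \eqref{weakgrowth} and \eqref{step} hold, or if the loss is Lipschitz, then $G_t\le C$ for all $t$.

(b) Under \eqref{old} and \eqref{oldstep}, $G_t^2\le Ct^{q(1-\theta)}$ for all $t$.
\end{lemma}

\begin{proof}
(a) The Lipschitz case is immediate. Otherwise $G_t\le c_q\kappa(1+\Ez(f_t))$, so it suffices to show that $1+\Ez(f_t)\le H:=2+|V|_0$. This holds for $t=1$. Suppose that it holds for all $t<n$. Then $\|f_n-f_{n-1}\|_\infty\le\eta_1c_q\kappa^2H$. Since $\log(1+V(y,\cdot))$ is $c_q$-Lipschitz,
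$$1+\Ez(f_n)\le H\exp(\eta_1c_q^2\kappa^2H)\le2H .$$
Thus $G_t\le2c_q\kappa H$ for $t\le n$, and $\Delta_n\le8c_\theta c_q^2\kappa^2H^2\eta_1\le1$. Lemma~\ref{lem:pen} with $T=n$ and $f=0$ gives $\Ez(f_n)\le|V|_0+1$, which closes the induction.

(b) We follow \cite{LRZ}. We have $G_t\le k_q\max\{1,\|f_t\|_K\}^q$ with $k_q=c_q(\kappa+\kappa^{q+1})$. Choose $A\ge1$ with
$$2\eta_1|V|_0+\eta_1^2k_q^2A^q\le A(1-\theta).$$
For $q<1$ any large $A$ works. For $q\ge1$, $A=1$ works by \eqref{oldstep}, since $k_q\le c_q(\kappa+1)^{q+1}$. Suppose that $\|f_t\|_K^2\le A(t-1)^{1-\theta}$, as is true for $t=1$. Then $G_t^2\le k_q^2A^qt^{q(1-\theta)}$. Since $q(1-\theta)<\theta$, \eqref{onestep} with $f=0$ gives
$$\|f_{t+1}\|_K^2\le A(t-1)^{1-\theta}+A(1-\theta)t^{-\theta}\le At^{1-\theta}.$$
The claim follows by induction.
\end{proof}

\subsection{Computational Error for the Last Iterate}

In the setting of Theorem~\ref{thm:old} we replace $\beta$ by $\beta'$ from now on. Inequalities \eqref{A} remain true, because $\lambda\le1$.

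\begin{pro}\label{pro:comp}
Under the hypotheses of any of Theorems~\ref{thm:main}, \ref{thm:old} and \ref{thm:clip}, inequality \eqref{Cc} holds for every $r\in(0,1]$, with $\lambda$ and $T$ given by \eqref{scales}.
\end{pro}

\begin{proof}
Note that \eqref{growth} implies \eqref{weakgrowth}. Let $\vartheta=\theta$ in case (a) of Lemma~\ref{lem:grad}, and $\vartheta=\theta-q(1-\theta)$ in case (b). In both cases $\vartheta>\beta(1-\theta)$ by hypothesis. By \eqref{sum},
$$\Delta_T\le C\bigl(T^{\theta-1}+T^{-\vartheta}\log(eT)\bigr)\le CT^{-\beta(1-\theta)}\le Cr .$$
Moreover $\eta_1T^{1-\theta}\le S_1\le\eta_1T^{1-\theta}/(1-\theta)$ and $1\le\lambda T^{1-\theta}\le2$. Apply Lemma~\ref{lem:pen} with $f=f_\lambda$ and use \eqref{A}.
\end{proof}

\section{Sample Error and Finite Sample Bounds}\label{sec:sample}

We treat the two parts in \eqref{split} separately and then prove the theorems. The classes to which we apply Talagrand's inequality are indexed continuously by subsets of the separable space $\HK$, so their suprema are measurable.

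\subsection{Sample Errors for the Truncated Loss}

The first lemma is a two-sided form of a standard inequality; see \cite{WYZ,LRZ}. We include a proof.

\begin{lemma}\label{lem:local}
Let $\mathcal G$ be a separable class of functions with $|g|\le B$, $Pg\ge0$ and $Pg^2\le v(Pg)^\tau$. Suppose that $\mE\log\mathcal N(\mathcal G,\epsilon,d_{2,\mathbf z})\le a\epsilon^{-\zeta}$ for all $\epsilon>0$, where $a\ge B^\zeta$. For $\ell\ge1$ put
$$\Psi=\Bigl(\frac{v^{1-p}a}m\Bigr)^{1/\omega}+\Bigl(\frac{B^{1-p}a}m\Bigr)^{1/(1+p)}+\Bigl(\frac{v\ell}m\Bigr)^{1/(2-\tau)}+\frac{B\ell}m .$$
With probability at least $1-e^{-\ell}$, all $g\in\mathcal G$ satisfy $|Pg-P_mg|\le\frac12Pg+C\Psi$, where $C$ depends only on $\zeta$.
\end{lemma}

\begin{proof}
Let $\mathcal G_s=\{g\in\mathcal G:Pg\le s\}$ and $\mathfrak R_s=\mE\sup_{\mathcal G_s}|m^{-1}\sum_i\varepsilon_ig(x_i,y_i)|$, with independent random signs $\varepsilon_i$. Put $\hat\sigma^2=\sup_{\mathcal G_s}P_mg^2\le B^2$ and $\sigma^2=\mE\hat\sigma^2$. Symmetrization and contraction give $\sigma^2\le vs^\tau+8B\mathfrak R_s$. By Dudley's bound and the Cauchy--Schwarz and Markov inequalities,
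$$\mathfrak R_s\le\frac C{\sqrt m}\,\mE\int_0^{\hat\sigma}\sqrt{1+\log\mathcal N(\mathcal G,\epsilon,d_{2,\mathbf z})}\,d\epsilon\le C\sqrt{\frac am}\int_0^\infty\min\Bigl\{1,\frac\sigma\epsilon\Bigr\}\frac{d\epsilon}{\epsilon^p}\le C\sqrt{\frac am}\,\sigma^{1-p}.$$
Solving for $\mathfrak R_s$, and using $\omega+\tau(1-p)=2$, we get $\mathfrak R_s\le Cs(\Psi/s)^{\omega/2}+C\Psi$. Talagrand's inequality \cite{Bou} states that, with probability at least $1-e^{-x}$,
$$\sup_{\mathcal G_s}|Pg-P_mg|\le C\bigl(\mathfrak R_s+\sqrt{vs^\tau x/m}+Bx/m\bigr).$$
For $j\ge0$ take $s=s_j=2^jC'\Psi$ with $C'\ge1$, and $x=\ell+j+1\le2^{j+1}\ell$. The right side is at most $Cs_j/\sqrt{C'}$, hence at most $s_j/4$ for large $C'$. The failure probabilities sum to less than $e^{-\ell}$. Finally, each $g$ belongs to some $\mathcal G_{s_j}$ with $s_j\le\max\{s_0,2Pg\}$.
\end{proof}

With $R$ as in \eqref{scales}, the definition of $\alpha_*$ says that
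\begin{equation}\label{balance}
R^\zeta/m\le r^\omega\iff r\ge m^{-\alpha_*},
\end{equation}
with equality on one side exactly when there is equality on the other.

\begin{corollary}\label{cor:trunc}
Let \eqref{weakgrowth} and Assumptions~\ref{as:var} and \ref{as:cap} hold. Let $m^{-\alpha_*}\le r\le1$ and $b,\ell\ge1$. With probability at least $1-e^{-\ell}$,
$$|P\bar g_f-P_m\bar g_f|\le\tfrac12P\bar g_f+C(b+\ell)r\qquad\text{for all }f\in B_{bR}.$$
\end{corollary}

\begin{proof}
The function $\min\{V(y,\cdot),L\}$ is $c_q(1+L)$-Lipschitz. So Lemma~\ref{lem:local} applies with $B=L$, $v=c_\tau$ and $a=C(bR)^\zeta$. By \eqref{balance} and $\zeta<1+p\le\omega$, the first two terms of $\Psi$ are at most $Cbr$. The last two are at most $C\ell m^{-1/\omega}\le C\ell r$.
\end{proof}

\subsection{Sample Errors for Large Values of the Loss}

For a Lipschitz loss, Lemma~\ref{lem:local} applied to $\{w_f:f\in B_R\}$ gives an error $Rm^{-1/(1+p)}$. We now replace it by the smaller quantity $Rm^{-(1-p/2)}$.

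Let $\Sigma=\mE[K_x\otimes K_x]$, a trace class operator on $\HK$. Denote its positive eigenvalues by $\mu_1\ge\mu_2\ge\cdots$, with orthonormal eigenvectors $e_j$. We need one direction of the usual link between covering numbers and eigenvalues.

\begin{lemma}\label{lem:eig}
Under Assumption~\ref{as:cap}, $\sum_j\log(1+A\mu_j)\le CA^p$ for every $A>0$.
\end{lemma}

\begin{proof}
In the span of $e_1,\dots,e_j$, the $L^2(\rho)$-ball of radius $\sqrt{\mu_j}$ is contained in $B_1$. By comparison of volumes, it contains $2^j$ points at mutual distance at least $\sqrt{\mu_j}/2$. As the sample size grows, their $d_{2,\mathbf z}$-distances exceed $\sqrt{\mu_j}/3$ with probability tending to one. Hence $j\log2\le c_\zeta(6/\sqrt{\mu_j})^\zeta$, that is, $\mu_j\le Cj^{-1/p}$. The sum is therefore at most $\int_0^\infty\log(1+CAx^{-1/p})\,dx$, which is a finite constant times $A^p$.
\end{proof}

For a $[0,1]$-valued variable $\xi$, convexity gives $\mE e^{-\xi}\le e^{-\mE\xi/2}$ and $\mE e^\xi\le e^{2\mE\xi}$. By Markov's inequality, the second bound implies that
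\begin{equation}\label{chernoff}
P_m\xi\le2P\xi+\ell/m\qquad\text{with probability at least }1-e^{-\ell}.
\end{equation}

The next lemma is the key estimate. It uses the PAC-Bayesian approach to margin bounds through Gaussian perturbation \cite{LS,Cat}. Here the perturbation is damped along the leading eigenvectors of $\Sigma$. Its variance at a point is then bounded uniformly, through $\kappa$, and is also small on average, through the capacity.

\begin{lemma}\label{lem:level}
Let $\kappa<\infty$ and let Assumption~\ref{as:cap} hold. Let $u:Y\times\mR\to[0,\infty)$ be measurable and $1$-Lipschitz in its second argument, and write $u_f=u(y,f(x))$. For $s>0$ and $\ell\ge1$, with probability at least $1-2e^{-\ell}$, all $f\in B_1$ satisfy
$$P(u_f>2s)\le2P_m(u_f>s)+\frac Cm\Bigl(\frac{\psi(s^2m^p)}{s^2}+\ell\Bigr),\qquad\psi(a)=\begin{cases}a^{1/(1+p)},&a\le1,\\1+\log a,&a>1.\end{cases}$$
The constant $C$ depends only on $\kappa$, $\zeta$ and $c_\zeta$.
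\end{lemma}

\begin{proof}
\emph{Step 1: The perturbation.} Let $t,A>0$ be parameters, and $\sigma^2=s^2/(64t)$. Let $\Pi$ be the orthogonal projection onto the span of $e_1,\dots,e_n$. Since $\mE\|(I-\Pi)K_x\|_K^2=\sum_{j>n}\mu_j$, we can fix a finite $n$ such that the set
$$E=\{x:\|(I-\Pi)K_x\|_K>s/4\}$$
has probability at most $1/m$. On this span define the Gaussian measures
$$Q^0=N(0,\sigma^2I),\qquad Q_f=N\bigl(\Pi f,\ \sigma^2(I+A\Sigma)^{-1}\bigr).$$
For $f\in B_1$, Lemma~\ref{lem:eig} gives
\begin{equation}\label{kl}
\KL(Q_f\|Q^0)=\frac{\|\Pi f\|_K^2}{2\sigma^2}+\frac12\sum_{j\le n}\Bigl(\log(1+A\mu_j)-\frac{A\mu_j}{1+A\mu_j}\Bigr)\le\frac{32t}{s^2}+CA^p .
\end{equation}

\emph{Step 2: Its size at a point.} If $\phi\sim Q_f$, then $\phi(x)-\Pi f(x)$ is a centered Gaussian variable of variance $\sigma^2v(x)$, where
$$v(x)=\sum_{j\le n}\frac{e_j(x)^2}{1+A\mu_j}\le\kappa^2,\qquad Pv=\sum_{j\le n}\frac{\mu_j}{1+A\mu_j}\le\frac1A\sum_j\log(1+A\mu_j)\le CA^{p-1}.$$
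Its absolute value exceeds $s/4$ with probability at most $2e^{-2t/v(x)}\le2t^{-1}e^{-t/\kappa^2}v(x)$. For $x\notin E$ we also have $|f(x)-\Pi f(x)|\le s/4$. Hence, for every $f\in B_1$,
$$Q_f\bigl(|\phi(x)-f(x)|>s/2\bigr)\le\chi(x):=\min\bigl\{1,\ 2t^{-1}e^{-t/\kappa^2}v(x)+\one_E(x)\bigr\}.$$
The function $\chi$ does not depend on $f$. Put $J_\phi=\one\{u_\phi>3s/2\}$. The Lipschitz property of $u$ gives the pointwise bounds
\begin{equation}\label{sandwich}
\one\{u_f>2s\}-\chi\ \le\ \int J_\phi\,dQ_f(\phi)\ \le\ \one\{u_f>s\}+\chi .
\end{equation}

\emph{Step 3: Change of measure.} Let $Z_\phi=m(\frac12PJ_\phi-P_mJ_\phi)$. Then $\mE_{\mathbf z}e^{Z_\phi}\le1$ for each $\phi$. By Fubini's theorem and Markov's inequality, $\int e^{Z_\phi}dQ^0\le e^\ell$ with probability at least $1-e^{-\ell}$. On this event Jensen's inequality gives, for all $f$ simultaneously,
$$\int Z_\phi\,dQ_f\le\KL(Q_f\|Q^0)+\log\int e^{Z_\phi}dQ^0\le\KL(Q_f\|Q^0)+\ell .$$
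Combine this with \eqref{sandwich}, and with \eqref{chernoff} for $\chi$. With probability at least $1-2e^{-\ell}$, all $f\in B_1$ satisfy
\begin{align*}
P(u_f>2s)&\le2P_m(u_f>s)+5P\chi+\frac{2\KL(Q_f\|Q^0)+4\ell}m\\
&\le2P_m(u_f>s)+\frac Cm\Bigl(\frac t{s^2}+A^p+mA^{p-1}t^{-1}e^{-t/\kappa^2}+\ell\Bigr).
\end{align*}

\emph{Step 4: Choice of parameters.} Take $A=mt^{-1}e^{-t/\kappa^2}$ and write $a=s^2m^p$. The first three terms in the bracket sum to
$$s^{-2}\bigl(t+2a\,t^{-p}e^{-pt/\kappa^2}\bigr).$$
If $a\le1$, take $t=a^{1/(1+p)}$. If $a>1$, take $t=1+(\kappa^2/p)\log a$. In both cases the sum is at most $3t/s^2\le C\psi(a)/s^2$.
\end{proof}

Summing over levels turns this into a comparison of moments. For $\nu\ge1$ put
$$D_\nu=\begin{cases}m^{(2-\nu)p/2},&\nu<2,\\\log^2m,&\nu\ge2 .\end{cases}$$
The case $\nu=2$ below is akin to the optimistic rates for smooth losses in \cite{SST}. The case $\nu<2$ produces the new term in $\alpha_\circ$.

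\begin{lemma}\label{lem:moment}
In the setting of Lemma~\ref{lem:level}, suppose also that $u(y,0)=0$ for all $y$. For $\nu\ge1$ and $\ell\ge1$, with probability at least $1-e^{-\ell}/2$,
$$Pu_f^\nu\le4^{\nu+1}P_mu_f^\nu+C\,\frac{D_\nu+\ell}m\qquad\text{for all }f\in B_1 .$$
The constant $C$ depends only on $\nu$, $\kappa$, $\zeta$ and $c_\zeta$.
\end{lemma}

\begin{proof}
We have $0\le u_f\le\kappa$. Let $s_j=\kappa2^{-j}$ for $j\ge1$. For $a\in[0,\kappa]$,
$$a^\nu\le4^\nu\sum_js_j^\nu\one\{a>2s_j\},\qquad\sum_js_j^\nu\one\{a>s_j\}\le2a^\nu .$$
Apply Lemma~\ref{lem:level} at each $s_j$, with $\ell+j+1$ in place of $\ell$. The failure probabilities sum to less than $e^{-\ell}/2$. Multiplying by $4^\nu s_j^\nu$ and summing gives
$$Pu_f^\nu\le4^{\nu+1}P_mu_f^\nu+\frac Cm\Bigl(\ell+\sum_js_j^{\nu-2}\psi(s_j^2m^p)\Bigr).$$
Let $s_*=m^{-p/2}$ and $a_j=s_j/s_*$. The terms with $a_j\le1$ equal $s_*^{\nu-2}a_j^{\nu-2p/(1+p)}$. Since $\nu>2p/(1+p)$, their sum is at most $Cs_*^{\nu-2}\le CD_\nu$.

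The terms with $a_j>1$ equal $s_*^{\nu-2}a_j^{\nu-2}(1+2\log a_j)$. If $\nu<2$, their sum is again at most $Cs_*^{\nu-2}=CD_\nu$. If $\nu\ge2$, there are at most $C\log m$ of them, and each is at most $C\log m$.
\end{proof}

\subsection{Deriving the Finite Sample Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r=r_m\le1$ in \eqref{scales}. By Proposition~\ref{pro:comp} and Lemma~\ref{lem:dec}, used with $\ell=\log(6/\delta)\le3\log(2/\delta)$, it suffices to prove \eqref{S1} and \eqref{S2}.

\emph{Step 1: Balancing.} We claim that
\begin{equation}\label{balance2}
R^{q+1}D_{q+1}/m\le r\qquad\text{and}\qquad RD_1/m\le r .
\end{equation}
The first inequality is equivalent to $r\ge(D_{q+1}/m)^{2\beta/(2\beta+(1-\beta)(q+1))}$, which holds by the definition of $r_m$. For the second, write $R=a\,m^{p/2}$. If $a\ge1$, then $RD_1\le R^{q+1}m^{(1-q)p/2}\le R^{q+1}D_{q+1}$. If $a<1$, then by \eqref{balance},
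$$RD_1/m=a\,m^{p-1}\le a^{2p/(1+p)}m^{p-1}=(R^\zeta/m)^{1/(1+p)}\le r .$$

\emph{Step 2: Large values.} Let $U_0=(1+L)^{1/(q+1)}$ and
$$u(y,a)=\bigl((1+V(y,a))^{1/(q+1)}-U_0\bigr)_+ .$$
This function is $c_q$-Lipschitz in $a$ by \eqref{growth}, and $u(y,0)=0$ since $L\ge|V|_0$. From $w_f=(U_0+u_f)^{q+1}-U_0^{q+1}$ and $U_0\ge1$ we get
$$\tfrac12(u_f+u_f^{q+1})\le w_f\le C(u_f+u_f^{q+1}).$$
Apply Lemma~\ref{lem:moment} to $(y,a)\mapsto u(y,bRa)/(c_qbR)$, with $\nu=1$ and with $\nu=q+1$. By \eqref{balance2}, there is a constant $C_0\ge2$ such that, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{tail}
Pw_f\le C_0P_mw_f+Cb^{q+1}\ell r\qquad\text{for all }f\in B_{bR}.
\end{equation}

\emph{Step 3: Proof of \eqref{S1}.} On the event of Corollary~\ref{cor:trunc}, since $P\bar g_f\ge0$,
$$P\bar g_f\le\tfrac{C_0}2P\bar g_f\le C_0P_m\bar g_f+C(b+\ell)r .$$
Adding \eqref{tail} gives \eqref{S1}.

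\emph{Step 4: Proof of \eqref{S2}.} The numbers $P\bar g_{f_\lambda}$ and $Pw_{f_\lambda}$ are nonnegative, with sum at most $c_\beta r$. Corollary~\ref{cor:trunc} with $b=1+\sqrt{c_\beta}$ gives $P_m\bar g_{f_\lambda}\le C\ell r$. Since $0\le w_{f_\lambda}\le CR^{q+1}$, \eqref{chernoff} and \eqref{balance2} give
$$P_mw_{f_\lambda}\le2c_\beta r+CR^{q+1}\ell/m\le C\ell r .$$
Each bound fails with probability at most $e^{-\ell}$, and their sum is \eqref{S2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:old}]
Take $r=m^{-\alpha_1}$, so that $R^N/m=r^\omega$. By \eqref{old}, the loss is $C(bR)^q$-Lipschitz on $[-\kappa bR,\kappa bR]$. Hence Lemma~\ref{lem:local} applies to $\{g_f:f\in B_{bR}\}$ with
$$B=C(bR)^{q+1},\qquad v=c_\tau(bR)^{2+q-\tau},\qquad a=C(bR)^{(q+1)\zeta}.$$
Note that $(2+q-\tau)(1-p)+(q+1)\zeta=N\le(q+1)\omega$. Each term of $\Psi$ thus contains $b$ to a power at most $q+1$. With $\xi=R^{q(1+p)}/m$ we obtain
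$$\Psi\le Cb^{q+1}\ell R\bigl(\xi^{1/\omega}+\xi^{1/(1+p)}+\xi^{1/(2-\tau)}+\xi\bigr).$$
Since $R\xi^{1/\omega}=r\le1$, we have $\xi\le1$, and the first term is the largest. So $\Psi\le Cb^{q+1}\ell r$. This proves \eqref{S1} with $C_0=2$ and, by \eqref{A}, also \eqref{S2}. Proposition~\ref{pro:comp} and Lemma~\ref{lem:dec} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
(a) Take $r=m^{-\alpha_*}$. Apply Corollary~\ref{cor:trunc} for each $j\ge0$, with $b=2^j$ and with $\ell+j+1$ in place of $\ell$. With probability at least $1-e^{-\ell}$,
$$P\bar g_f\le2P_m\bar g_f+Cr(\ell+\|f\|_K/R)\qquad\text{for all }f\in\HK .$$
Put $\xi=\|f_T\|_K/R$. Using $\bar g_f\le g_f$ and \eqref{Cc}, we find
$$P\bar g_{f_T}-2P_mg_{f_\lambda}\le Cr(\ell+\xi)-2cr\xi^2\le C\ell r .$$
Integrate this tail bound over $\ell\ge1$. Since $\mE_{\mathbf z}P_mg_{f_\lambda}\le c_\beta r$, it follows that $\mE_{\mathbf z}P\bar g_{f_T}\le Cr$. By \eqref{var}, this proves (a).

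(b) The bound just proved and Markov's inequality show that, on each block, the iterate with index $\lceil n^\gamma\rceil$ has $P\bar g_f\le Cn^{-\alpha_*}$ with probability at least $1-1/e$. By independence, some candidate has this property with probability at least $1-\delta/2$.

Condition on the blocks. Let $P'$ be the mean over the remaining points, of which there are at least $m/2$, and let $x=\log(4k\bar T/\delta)$. By Bernstein's inequality, \eqref{var} and Young's inequality, with probability at least $1-\delta/2$ every candidate satisfies
$$|P\bar g_f-P'\bar g_f|\le\tfrac12P\bar g_f+C(x/m)^{1/(2-\tau)}.$$
(For $x>m$ this is trivial, as $|\bar g_f|\le L$.) Hence $P\bar g_{\hat f}\le Cn^{-\alpha_*}+C(x/m)^{1/(2-\tau)}$. The claim follows from $n\ge m/(4k)$, $x\le Ck+\log\bar T$ and $\alpha_*\le1/(2-\tau)$.
\end{proof}

\subsection{Deriving the Lower Bounds}

We identify $\HK$ with $\ell^2$, and $(e_j)$ now denotes the standard basis. The following lemma checks the capacity and approximation conditions.

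\begin{lemma}\label{lem:check}
Let $\rho$ have finite support, and let $r$ and $R$ be related by \eqref{scales}.
\begin{enumerate}
\item[(i)] If $\tr\Sigma^p\le4$, then Assumption~\ref{as:cap} holds with $c_\zeta=144/\zeta$.
\item[(ii)] If $Pg_0\le r$ and $Pg_f=0$ for some $f\in B_{2R}$, then Assumption~\ref{as:approx} holds with $c_\beta=4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a_j^2$ be the eigenvalues of $\hat\Sigma=P_m[x\otimes x]$. Under $d_{2,\mathbf z}$, the ball $B_1$ is an ellipsoid with semi-axes $a_j$. Discarding the axes with $a_j\le\epsilon/2$ moves each point by at most $\epsilon/2$. By comparison of volumes, the remaining ellipsoid has an $\epsilon/2$-net of size at most $\prod_{a_j>\epsilon/2}(6a_j/\epsilon)$. Concavity of $\log\det$ and the inequality $\log(1+x)\le x^p/p$ now give
$$\mE\log\mathcal N(B_1,\epsilon,d_{2,\mathbf z})\le\tfrac12\mE\log\det(I+36\hat\Sigma/\epsilon^2)\le\tfrac12\log\det(I+36\Sigma/\epsilon^2)\le\frac{36\tr\Sigma^p}{\zeta\,\epsilon^\zeta}.$$

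(ii) We have $\mathcal D(s)\le\min\{r,4sR^2\}\le4r^{1-\beta}(sR^2)^\beta=4s^\beta$ for all $s>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We use Assouad's method \cite{Tsy}. Let $r=m^{-\alpha_*}$, let $R$ be as in \eqref{scales}, and set
$$b=r^{\tau/2},\qquad h=\frac r{4b}\le\frac14,\qquad k=\lceil(R/b)^\zeta\rceil,\qquad t^2=\frac{kb^2}{2R^2}.$$
Since $R/b\ge1$, we have $k\le2(R/b)^\zeta$ and $t\le1$. By \eqref{balance}, $(R/b)^\zeta=mr^{2-\tau}=16mh^2$.

For $\sigma\in\{\pm1\}^k$ define $\rho_\sigma$ as follows. The input is uniform on $te_1,\dots,te_k$. Given $x=te_j$, the output is $\sigma_jb$ with probability $(1+h)/2$, and $-\sigma_jb$ otherwise. The conditional risk is convex and is minimized at $\sigma_jb$. If $|a|\le1$ and $\bar a$ denotes $a$ clipped at $b$, the conditional excess risk of $a$ is
\begin{equation}\label{condexc}
h|\bar a-\sigma_jb|+(|a|-b)_+ .
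\end{equation}

\emph{Membership in $\mathcal P$.} The function $f_\sigma=(b/t)\sum_j\sigma_je_j$ has zero excess risk and squared norm $2R^2$, and we take $\fr=\pi f_\sigma$. Also $Pg_0=hb=r/4$ and $\tr\Sigma^p=k(t^2/k)^p\le2$. So Lemma~\ref{lem:check} applies. For the variance, let $|f|\le1$, $\varepsilon=Pg_f\le2$ and $d=|\bar f-\fr|$. Then $d\le2b$ almost surely, and $hPd\le\varepsilon$ by \eqref{condexc}. Therefore
$$Pd^2\le8b^2\min\{1,\varepsilon/r\}\le8\varepsilon^\tau,\qquad Pg_f^2\le2Pd^2+2P(|f|-b)_+^2\le16\varepsilon^\tau+2\varepsilon\le20\varepsilon^\tau .$$
Example~\ref{ex:clip} gives \eqref{var} with $c_\tau=48$. Thus $\rho_\sigma\in\mathcal P$.

\emph{Risk.} If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\KL(\rho_\sigma^{\otimes m}\|\rho_{\sigma'}^{\otimes m})=\frac mk\,h\log\frac{1+h}{1-h}\le\frac{3mh^2}k\le\frac3{16}.$$
By Pinsker's inequality, the total variation distance is less than $1/2$. So for uniformly random $\sigma$ and each $j$, the event $\sigma_j\hat f(te_j)\le0$ has probability at least $1/4$. On this event the conditional excess risk at $te_j$ is at least $hb$, by convexity. The average expected excess risk is therefore at least $hb/4=r/16$.
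\end{proof}

Rare inputs of large leverage are a known obstacle to proper learning with the square loss \cite{Sha,VZ}. For $q<1$, the next construction uses as many independent inputs of this kind as the capacity allows.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $r=m^{-\alpha_\circ}$ and let $R$ be as in \eqref{scales}. Put $k_0=m^p$ if $q<1$, and $k_0=1$ otherwise. Let $k=\lceil k_0\rceil\le\min\{2k_0,m\}$ and $s=R/\sqrt{k_0}$. The definition of $\alpha_\circ$ says that
\begin{equation}\label{sbal}
r=s^{q+1}k_0/m .
\end{equation}
If $s<1$, then $q<1$ and $r\le s^{2p/(1+p)}m^{p-1}=(R^\zeta/m)^{1/(1+p)}$. In that case $R^\zeta/m\ge r^\omega$, so $r\le m^{-\alpha_*}$ by \eqref{balance}, and part (a) gives the claim. We may thus assume $s\ge1$. In view of (a), it suffices to prove the lower bound $cr$.

For $\sigma\in\{\pm1\}^k$ and each $j\le k$, let $\rho_\sigma$ give
$$\text{mass }\frac r{2k}\text{ to }(x,y)=\Bigl(\frac{e_{2j-1}}s,\,1\Bigr),\qquad\text{mass }\frac1{2m}\text{ to }(x,y)=\Bigl(\frac{e_{2j-1}+\sigma_je_{2j}}{\sqrt2},\,0\Bigr).$$
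The remaining mass is placed at $(0,0)$. We call the second point of each pair rare.

\emph{Membership in $\mathcal P$.} The function $f_\sigma=s\sum_j(e_{2j-1}-\sigma_je_{2j})$ has zero risk and squared norm $2ks^2\le4R^2$, and we take $\fr=\pi f_\sigma$. Also $Pg_0=r/2$. The operator $\Sigma$ has rank at most $2k$ and trace $r/(2s^2)+k/(2m)\le1$. For $q\ge1$ this gives $\tr\Sigma^p\le2$. For $q<1$, \eqref{sbal} gives $r/s^2\le k/m$, so by H\"older's inequality
$$\tr\Sigma^p\le(2k)^{1-p}(k/m)^p\le2k/m^p\le4 .$$
Thus Lemma~\ref{lem:check} applies. Finally $0\le g_{\pi f}\le\bar g_f\le2$ almost surely, so \eqref{var} holds with $c_\tau=4$. Hence $\rho_\sigma\in\mathcal P$.

\emph{Risk.} Let $\sigma$ be uniformly random and write $\hat f=\langle\hat w,\cdot\rangle$. The $j$th pair contributes
$$\frac r{2k}V_q\Bigl(1,\frac{\hat w_{2j-1}}s\Bigr)+\frac1{2m}V_q\Bigl(0,\frac{\hat w_{2j-1}+\sigma_j\hat w_{2j}}{\sqrt2}\Bigr)$$
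to the excess risk. The sample misses the $j$th rare point with probability $(1-\frac1{2m})^m\ge\frac12$. Given such a sample, $\sigma_j$ is still uniform.

If $\hat w_{2j-1}\le s/2$, the first term is at least $r/(4k)$. Otherwise, by convexity and \eqref{sbal}, the mean of the second term over $\sigma_j$ is at least
$$\frac1{2m}V_q\Bigl(0,\frac{\hat w_{2j-1}}{\sqrt2}\Bigr)\ge\frac{2^{-q}}{2m}\Bigl(\frac s{2\sqrt2}\Bigr)^{q+1}\ge\frac{cr}k .$$
Summing over $j$ shows that the average expected excess risk is at least $cr$.
\end{proof}

\section{Conclusions}

Under Assumptions~\ref{as:growth}--\ref{as:cap}, the worst-case exponent of the early stopped subgradient method is $\min\{\alpha_*,\alpha_\circ\}$, and no proper estimator has a better one. Clipping raises it to the unrestricted minimax exponent $\alpha_*$. The part of the gap observed in \cite{LRZ} that survives is therefore the price of predicting with a function in $\HK$, and Tikhonov regularization pays it as well.

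Three points remain open. For $q\ge1$ and $\alpha_\circ\le\alpha_*$, our upper and lower bounds differ by a power of $\log m$. We have not optimized the power of $\log(2/\delta)$. We also do not claim that $\alpha_1$ is optimal under the radius dependent variance condition \eqref{old}.

\end{document}
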